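# A Short Proof of the Input-Output-Data-Enhanced Robust Analysis Tests via a Single Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holicki and Scherer gave a linear matrix inequality that certifies stability of a discrete-time linear fractional representation with a constant parametric uncertainty. It combines prior multipliers with a finite input-output trajectory and requires a kernel condition on the lifted system. We give a shorter proof under the same hypotheses. If the loop is ill-posed or unstable, a matrix pencil of the original system has a left null vector, and this vector yields a direction in which the inequality fails. The lifted loop is never closed, and well-posedness needs no argument of its own. Together with Parseval's identity, the same reasoning proves their energy gain test for data with noise described by multipliers, once a missing inverse in its printed performance index is restored.

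## 1. INTRODUCTION

A finite record of measurements can suffice to guarantee properties of a linear system that is not completely known (De Persis and Tesi, 2020; van Waarde et al., 2022). Berberich et al. (2023) combine such a record with prior knowledge by expressing both through multipliers for a linear fractional representation (LFR), mainly for measured states. Holicki and Scherer (2022), cited as [HS] below, use lifting to treat input-output data for general LFRs with constant uncertainties. Their main result [HS, Theorem 5] is a stability test in the form of a linear matrix inequality (LMI), valid under a kernel condition.

The only proof of this result that we know is the original one. It follows the pattern of the full-block S-procedure (Scherer, 2000) and has three parts.

- The lifted loop is closed to obtain a data equation that is rational in the uncertainty. A further identity links the closed loops for two horizons.
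- These formulas presuppose well-posedness, which is therefore proved separately, with its own evaluation of both multipliers.
- A congruence transformation produces a Lyapunov inequality for the lifted closed loop. Its stability is then transferred to the original system.

We replace all three parts by evaluating the LMI at one vector. Apart from this evaluation, the proof consists of a Schur complement and a telescoping sum. It uses no result from [HS] or from robust control. It also covers initial states and noise that are known only through multipliers, and so gives a complete proof of the performance test [HS, Theorem 15], whose proof is sketched there. That test must be read with its performance index inverted, as we explain in Remark 8.

The ingredients have a history. Evaluating an LMI at an eigenvector or a frequency response is the classical argument for the easy directions of Lyapunov's theorem and of the Kalman-Yakubovich-Popov lemma (Rantzer, 1996). Treating stability as well-posedness for all inverse frequencies in a region goes back to $\mu$-analysis and quadratic separation (Doyle et al., 1991; Iwasaki and Hara, 1998; Peaucelle et al., 2007). Hagiwara and Ohara (2010) use geometric sequences to relate static multipliers for lifted systems to frequency-dependent ones. Closest to our argument is the well-posedness step in [HS], which already uses the internal signals of the experiment and is essentially the case $\mu=0$ below. Our observation is that the data term vanishes at every mode for the same reason, which makes the rest of the original proof unnecessary.

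*Outline.* Section 2 states and proves the stability test, and Section 3 adds noise and performance. Section 4 illustrates the argument on a scalar system.

*Notation.* The letters $\xi,\zeta,\omega,\eta,\delta,u,v$ denote complex row vectors. We write $(\cdot)^{\mathsf H}$ for the conjugate transpose, $(\cdot)^+$ for the pseudoinverse, $\otimes$ for the Kronecker product and $\bullet$ for a repeated factor. Definiteness and semidefiniteness of real symmetric matrices carry over to complex vectors. A finite signal written without a time argument is the column of its samples.

## 2. NOISE-FREE DATA

We study the interconnection

$$
\begin{pmatrix}x(k+1)\\ z(k)\\ y(k)\end{pmatrix}
=\begin{pmatrix}A&B_w&B_r\\ C_z&D_{zw}&D_{zr}\\ C_y&D_{yw}&D_{yr}\end{pmatrix}
\begin{pmatrix}x(k)\\ w(k)\\ r(k)\end{pmatrix},
\qquad w(k)=\Delta_* z(k), \tag{1}
$$

where all matrices are real and the constant matrix $\Delta_*$ lies in a given set $\mathbf\Delta\subset\mathbb R^{n_w\times n_z}$. It is *stable* if $I-D_{zw}\Delta_*$ is nonsingular (well-posedness) and the state decays exponentially for $r=0$. The latter means that all eigenvalues of

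$$
A_{\rm cl}:=A+B_w\Delta_*(I-D_{zw}\Delta_*)^{-1}C_z
$$

lie in the open unit disc.

### 2.1 Multipliers and Lifting

**Definition 1.** A real symmetric matrix $P$ is a *multiplier* for a set $\mathbf\Delta$ if

$$
\begin{pmatrix}-\Delta& I\end{pmatrix}P\begin{pmatrix}-\Delta& I\end{pmatrix}^{\top}\preccurlyeq0
\quad\text{for all }\Delta\in\mathbf\Delta. \tag{2}
$$

In [HS], multipliers are drawn from sets with an LMI representation. This matters only for computation.

For a horizon $m$, an input $i$ and an output $o$, the usual lifted matrices (Chen and Francis, 1995) are $\hat B_{mi}:=(A^{m-1}B_i\ \cdots\ AB_i\ \ B_i)$ and

$$
\hat C_{mo}:=\begin{pmatrix}C_o\\ C_oA\\ \vdots\\ C_oA^{m-1}\end{pmatrix},\qquad
\hat D_{moi}:=\begin{pmatrix}D_{oi}&&&0\\ C_oB_i&D_{oi}&&\\ \vdots&\ddots&\ddots&\\ C_oA^{m-2}B_i&\cdots&C_oB_i&D_{oi}\end{pmatrix}.
$$

They describe $m$ steps of the open loop. For example, if $r=0$, then $x(m)=A^mx(0)+\hat B_{mw}w$ and $z=\hat C_{mz}x(0)+\hat D_{mzw}w$.

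### 2.2 Incorporating Data

The data consist of the initial state $x_*$, the input $r_*$ and the output $y_*$ of a solution of (1) on $k=0,\dots,h-1$. Let $w_*$ and $z_*$ be the unmeasured internal signals of this solution. We do not assume that the data determine them. The lifted open-loop equations give

$$
f:=\begin{pmatrix}-\hat C_{hz}x_*-\hat D_{hzr}r_*\\ y_*-\hat C_{hy}x_*-\hat D_{hyr}r_*\end{pmatrix}
=\begin{pmatrix}\hat D_{hzw}w_*-z_*\\ \hat D_{hyw}w_*\end{pmatrix}. \tag{3}
$$

The data multipliers of [HS, eq. (7)] are the matrices $qff^\top$ with $q\in\mathbb R$.

**Assumption 2.** The inclusion $\ker\hat D_{hyw}\subset\ker(\hat B_{\sigma w}\ \ 0)$ holds for some $\sigma\in\{1,\dots,h\}$.

Put $M:=(\hat B_{\sigma w}\ \ 0)\hat D_{hyw}^+$ and $N:=(I_{\sigma n_z}\ \ 0)$. Since $I-\hat D_{hyw}^+\hat D_{hyw}$ maps into $\ker\hat D_{hyw}$, and since $\hat D_{hzw}$ is block lower triangular,

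$$
M\hat D_{hyw}=(\hat B_{\sigma w}\ \ 0),\qquad N\hat D_{hzw}=(\hat D_{\sigma zw}\ \ 0). \tag{4}
$$

### 2.3 Main Result

The following is [HS, Theorem 5]. The outer factor displayed there is $G^\top$.

**Theorem 3.** Let Assumption 2 hold. Suppose that $X\succ0$, a multiplier $P=\left(\begin{smallmatrix}Q&S\\ S^\top&R\end{smallmatrix}\right)$ for $\mathbf\Delta$ and $P_{\mathcal D}=qff^\top$ with $q\in\mathbb R$ satisfy

$$
G\,\operatorname{diag}(X,-X,\hat P,P_{\mathcal D})\,G^\top\succ0, \tag{5}
$$

where

$$
G:=\begin{pmatrix}I&-A^\sigma&0&-\hat B_{\sigma w}&0&M\\ 0&-\hat C_{\sigma z}&I&-\hat D_{\sigma zw}&N&0\end{pmatrix},\qquad
\hat P:=\begin{pmatrix}I_\sigma\otimes Q&I_\sigma\otimes S\\ I_\sigma\otimes S^\top&I_\sigma\otimes R\end{pmatrix}.
$$

Then (1) is stable.

**Proof.** Suppose that (1) is not stable.

*The mode.* The pencil

$$
E(\mu):=\begin{pmatrix}I-\mu A&-\mu B_w\Delta_*\\ -C_z&I-D_{zw}\Delta_*\end{pmatrix} \tag{6}
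$$

is singular for some $|\mu|\le1$. Indeed, if its lower right block is singular, take $\mu=0$. Otherwise the Schur complement of that block is $I-\mu A_{\rm cl}$, and we take the reciprocal of an eigenvalue of $A_{\rm cl}$ of modulus at least one. A left null vector $(\xi,\zeta)\ne0$ of $E(\mu)$ and $\omega:=\mu\xi B_w+\zeta D_{zw}$ satisfy

$$
(\mu\xi,\ \zeta)\begin{pmatrix}A&B_w\\ C_z&D_{zw}\end{pmatrix}=(\xi,\ \omega),\qquad \zeta=\omega\Delta_*. \tag{7}
$$

*The test vector.* Write $\hat\zeta:=(\zeta,\mu\zeta,\dots,\mu^{\sigma-1}\zeta)$, and define $\hat\omega$ likewise. By (7), every open-loop trajectory with $r=0$ obeys $\mu\xi x(k+1)+\zeta z(k)=\xi x(k)+\omega w(k)$. Multiplying by $\mu^k$ and summing over $0\le k<\sigma$ gives $\mu^\sigma\xi x(\sigma)+\hat\zeta z=\xi x(0)+\hat\omega w$. As $x(0)$ and $w$ are arbitrary, this says

$$
u\begin{pmatrix}A^\sigma&\hat B_{\sigma w}\\ \hat C_{\sigma z}&\hat D_{\sigma zw}\end{pmatrix}=(\xi,\ \hat\omega)
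\quad\text{for}\quad u:=(\mu^\sigma\xi,\ \hat\zeta). \tag{8}
$$

Hence $uG=(\mu^\sigma\xi,\,-\xi,\,\hat\zeta,\,-\hat\omega,\,v)$ with $v:=(\hat\zeta N,\ \mu^\sigma\xi M)$. This row contains $-\xi$ and $\zeta$, so $u\neq0$.

*The contradiction.* By (2) and $\zeta=\omega\Delta_*$,

$$
(\hat\zeta,-\hat\omega)\hat P(\bullet)^{\mathsf H}
=\sum_{k=0}^{\sigma-1}|\mu|^{2k}\,(\omega\Delta_*,-\omega)P(\bullet)^{\mathsf H}\le0. \tag{9}
$$

By (3), (4) and (8),

$$
vf=(\hat\omega\ \ 0)w_*-(\hat\zeta\ \ 0)z_*
=\sum_{k=0}^{\sigma-1}\mu^k(\omega\Delta_*-\zeta)z_*(k)=0. \tag{10}
$$

Multiplying (5) by $u$ and $u^{\mathsf H}$ therefore yields $0<(|\mu|^{2\sigma}-1)\,\xi X\xi^{\mathsf H}\le0$, which is impossible. ∎

All we used about $\Delta_*$ is that it belongs to $\mathbf\Delta$ and can produce the data. The conclusion thus holds for every uncertainty with these two properties. Note also that the matrices $(I_m\otimes\Delta_*)\big(I-\hat D_{mzw}(I_m\otimes\Delta_*)\big)^{-1}$ for $m=h$ and $m=\sigma$, on which [HS, eqs. (6), (8), (11), (12)] are built, never occur.

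**Remark 4.** The matrices $\hat P$ and $P_{\mathcal D}$ enter only through the sign in (9) and through $vP_{\mathcal D}v^{\mathsf H}\le0$. This gives the extensions in [HS, Remarks 6–8].

- Since $\hat\zeta=\hat\omega(I_\sigma\otimes\Delta_*)$, any multiplier for $\{I_\sigma\otimes\Delta:\Delta\in\mathbf\Delta\}$ may replace $\hat P$.
- If $f_1,\dots,f_\nu$ come from several experiments, then (10) holds for each of them. We may take $P_{\mathcal D}=(f_1\cdots f_\nu)Q_{\mathcal D}(\bullet)^\top$ with any symmetric $Q_{\mathcal D}$.
- The same applies if the $f_j$ arise by delaying both components of $f$ and padding with zeros. Lower triangular block Toeplitz matrices commute with delays, so this merely delays $w_*$ and $z_*$ in (3).

### 2.4 Unknown Initial Condition

If $x_*$ is not measured, we write $f=F_x\left(\begin{smallmatrix}1\\ x_*\end{smallmatrix}\right)$ with the known matrix

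$$
F_x:=\begin{pmatrix}-\hat D_{hzr}r_*&-\hat C_{hz}\\ y_*-\hat D_{hyr}r_*&-\hat C_{hy}\end{pmatrix}
$$

and obtain [HS, Corollary 11].

**Corollary 5.** Theorem 3 also holds with $P_{\mathcal D}=F_xP_xF_x^\top$, where $P_x$ is a multiplier for $\{x_*\}$.

**Proof.** Partition $vF_x=(\alpha,\beta)$ with $\alpha$ scalar. By (10), $\alpha+\beta x_*=0$. Thus $vF_x=\beta(-x_*\ \ I)$, and (2) gives $vP_{\mathcal D}v^{\mathsf H}\le0$. The rest of the proof is unchanged. ∎

## 3. NOISY DATA

We now add a noise input $n$ and a performance output $e$. With $d:=\left(\begin{smallmatrix}n\\ r\end{smallmatrix}\right)$, $B_d:=(B_n\ B_r)$ and $D_{od}:=(D_{on}\ D_{or})$, the interconnection becomes

$$
\begin{pmatrix}x(k+1)\\ z(k)\\ e(k)\\ y(k)\end{pmatrix}
=\begin{pmatrix}A&B_w&B_d\\ C_z&D_{zw}&D_{zd}\\ C_e&D_{ew}&D_{ed}\\ C_y&D_{yw}&D_{yd}\end{pmatrix}
\begin{pmatrix}x(k)\\ w(k)\\ d(k)\end{pmatrix},
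\qquad w(k)=\Delta_*z(k). \tag{11}
$$

Stability is defined as before. The *energy gain* is the supremum of $\|e\|_{\ell_2}/\|d\|_{\ell_2}$ over all nonzero square summable $d$, with $x(0)=0$.

### 3.1 Incorporating Data

Let $(x_*,r_*,y_*)$ stem from a solution of (11) on $k=0,\dots,h-1$ with unmeasured signals $n_*,w_*,z_*$. We keep the definition of $f$ in (3). The second equality there turns into

$$
F\begin{pmatrix}1\\ n_*\end{pmatrix}=\begin{pmatrix}\hat D_{hzw}w_*-z_*\\ \hat D_{hyw}w_*\end{pmatrix}
\quad\text{for}\quad
F:=\left(f,\ -\begin{pmatrix}\hat D_{hzn}\\ \hat D_{hyn}\end{pmatrix}\right). \tag{12}
$$

The data multipliers of [HS, eq. (21)] are the matrices $FP_nF^\top$, where $P_n$ is a multiplier for $\{n_*\}$.

**Assumption 6.** For some $\sigma\in\{1,\dots,h\}$, the kernel of $\hat D_{hyw}$ is contained in those of $(\hat B_{\sigma w}\ \ 0)$ and $(\hat D_{\sigma ew}\ \ 0)$.

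Then (4) still holds, and $M_d:=(\hat D_{\sigma ew}\ \ 0)\hat D_{hyw}^+$ satisfies

$$
M_d\hat D_{hyw}=(\hat D_{\sigma ew}\ \ 0). \tag{13}
$$

### 3.2 Main Result

Let $P_\gamma:=\operatorname{diag}(I,-\gamma^2I)$ for $\gamma>0$, partitioned according to the lifted signals $e$ and $d$.

**Theorem 7.** Let Assumption 6 hold. Suppose that $X\succ0$, a multiplier $P$ for $\mathbf\Delta$ and a multiplier $P_n$ for $\{n_*\}$ satisfy

$$
G_p\operatorname{diag}(X,-X,\hat P,FP_nF^\top,P_\gamma^{-1})\,G_p^\top\succ0, \tag{14}
$$

where $\hat P$ is as in Theorem 3 and

$$
G_p:=\begin{pmatrix}
I&-A^\sigma&0&-\hat B_{\sigma w}&0&M&0&-\hat B_{\sigma d}\\
0&-\hat C_{\sigma z}&I&-\hat D_{\sigma zw}&N&0&0&-\hat D_{\sigma zd}\\
0&-\hat C_{\sigma e}&0&-\hat D_{\sigma ew}&0&M_d&I&-\hat D_{\sigma ed}
\end{pmatrix}.
$$

Then (11) is stable and its energy gain is less than $\gamma$.

**Proof.** Suppose that the conclusion fails.

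*The mode.* We claim that there are $|\mu|\le1$ and $(\xi,\zeta,\eta)\ne0$ such that, with $\delta:=\mu\xi B_d+\zeta D_{zd}+\eta D_{ed}$,

$$
(\xi,\ \zeta)E(\mu)=\eta\,(C_e\ \ D_{ew}\Delta_*)\quad\text{and}\quad\|\delta\|\ge\gamma\|\eta\|. \tag{15}
$$

If (11) is not stable, take $\eta=0$ and a left null vector of (6) as before. If it is stable, then $E$ is invertible on the closed unit disc. For $x(0)=0$, the power series $\sum_k e(k)\mu^k$ is then obtained from $\sum_k d(k)\mu^k$ by multiplication with

$$
T(\mu):=D_{ed}+(C_e\ \ D_{ew}\Delta_*)\,E(\mu)^{-1}\begin{pmatrix}\mu B_d\\ D_{zd}\end{pmatrix}.
$$

The gain is at least $\gamma$ by supposition, and at most $\max_{|\mu|=1}\|T(\mu)\|$ by Parseval's identity. So $\|\eta T(\mu)\|\ge\gamma\|\eta\|$ for some $|\mu|=1$ and $\eta\ne0$. Solving the equation in (15) for $(\xi,\zeta)$ gives $\delta=\eta T(\mu)$, which proves the claim.

With $\omega:=\mu\xi B_w+\zeta D_{zw}+\eta D_{ew}$, we thus have

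$$
(\mu\xi,\ \zeta,\ \eta)\begin{pmatrix}A&B_w&B_d\\ C_z&D_{zw}&D_{zd}\\ C_e&D_{ew}&D_{ed}\end{pmatrix}=(\xi,\ \omega,\ \delta),\qquad\zeta=\omega\Delta_*.
$$

*The test vector.* Define $\hat\zeta,\hat\omega,\hat\eta,\hat\delta$ as geometric rows as before. The telescoping sum now reads

$$
\mu^\sigma\xi x(\sigma)+\hat\zeta z+\hat\eta e=\xi x(0)+\hat\omega w+\hat\delta d
$$

for all open-loop trajectories. For $u:=(\mu^\sigma\xi,\hat\zeta,\hat\eta)$ and $v:=(\hat\zeta N,\ \mu^\sigma\xi M+\hat\eta M_d)$, it follows that

$$
uG_p=(\mu^\sigma\xi,\,-\xi,\,\hat\zeta,\,-\hat\omega,\,v,\,\hat\eta,\,-\hat\delta). \tag{16}
$$

In particular, $u\ne0$.

*The contradiction.* Inequality (9) is unchanged. By (4), (12), (13) and the fourth block of (16),

$$
vF\begin{pmatrix}1\\ n_*\end{pmatrix}=(\hat\omega\ \ 0)w_*-(\hat\zeta\ \ 0)z_*=0,
$$

as in (10). Hence $vF=\beta(-n_*\ \ I)$ for some row $\beta$, and $vFP_nF^\top v^{\mathsf H}\le0$ by (2). Multiplying (14) by $u$ and $u^{\mathsf H}$ and using (15) gives the contradiction

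$$
0<(|\mu|^{2\sigma}-1)\,\xi X\xi^{\mathsf H}+\sum_{k=0}^{\sigma-1}|\mu|^{2k}\big(\|\eta\|^2-\gamma^{-2}\|\delta\|^2\big)\le0. \qquad ∎
$$

**Remark 8.** In [HS, Theorem 15], the LMI is printed with $P_\gamma$ in place of $P_\gamma^{-1}$, whereas the data-free test [HS, Lemma 12] has the inverse. We regard this as a misprint. Since $P_\gamma=P_{1/\gamma}^{-1}$, Theorem 7 shows that the printed LMI implies stability and a gain below $1/\gamma$. This proves the printed statement for $\gamma\ge1$.

For $\gamma<1$, the printed gain bound can fail. Take scalar signals, $h=\sigma=1$ and $\mathbf\Delta=\{0\}$, and let all system matrices vanish except $D_{er}=1$. With $X=1$, $P=\operatorname{diag}(1,0)$ and $P_n=0$, the printed LMI is $\operatorname{diag}(1,1,1-\gamma^2)\succ0$. It holds for all $\gamma<1$, although the gain equals one.

## 4. EXAMPLE

Consider the scalar system

$$
x(k+1)=w(k),\qquad z=x+w+r,\qquad y=x,\qquad w=\Delta_*z
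$$

with $\mathbf\Delta=\mathbb R$ and $P=0$. Assumption 2 holds for $h=2$ and $\sigma=1$, with $M=(0\ \ 1)$ and $N=(1\ \ 0)$. Let $x_*=0$, and abbreviate $\rho:=r_*(0)$ and $s:=y_*(1)$, so that $s=\Delta_*(s+\rho)$. At a real row $u=(a,b)$, the quadratic form in (5) equals

$$
X(a^2-b^2)+q(sa-\rho b)^2.
$$

It is positive definite for some $X>0$ and $q\in\mathbb R$ precisely if $|s|<|\rho|$.

Here $\det E(\mu)=1-\Delta_*-\mu\Delta_*$. Stability therefore fails exactly for $\Delta_*\ge1/2$, with the mode $\mu=(1-\Delta_*)/\Delta_*$ and $\xi=\zeta=1$. Any data from such a system satisfy $\rho=\mu s$. At the test vector $u=(\mu,1)$, the data term vanishes for every $q$, and what remains is $X(\mu^2-1)\le0$. The ill-posed system $\Delta_*=1$ is the member $\mu=0$ of this family.

## 5. CONCLUSIONS

Under the kernel conditions of Holicki and Scherer, a failure of well-posedness, of stability or of the gain bound produces a mode at which the corresponding LMI is violated. The data cannot prevent this, because $\zeta=\omega\Delta_*$ and $w_*(k)=\Delta_*z_*(k)$ force $\omega w_*(k)=\zeta z_*(k)$. The argument relies on the uncertainty being constant, as in the original theorems, and it makes no claim about time-varying or nonlinear uncertainties.
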